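# Spatial resolution costs no capacity in attractor networks that tolerate a fixed fraction of errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network of $N$ binary neurons with symmetric couplings has to store $L$ random place-field maps of dimension $D$. Each map must be enclosed by an extensive energy barrier, and a retrieved state may differ from the prescribed patterns on a fixed small fraction of the neurons. We prove that the optimal capacity $L/N$ does not change if every map must also carry fixed points at spacing $\epsilon$, for any $\epsilon\gg(\log N/N)^{1/(D+2)}$. This capacity is finite, and it is positive when the tolerance and the barrier are small enough. Below it, the low-temperature free energy along all the maps can be levelled to within $O(N^{1-2/D})$, position being read by a slightly adjusted population vector. For $D=1,2$, at small positive load and low temperature, there are networks in which this position, started from equilibrium within any one of the maps, is asymptotically a Brownian motion. The proofs are non-constructive and combine concentration of measure with a Borsuk–Ulam argument.

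---

A circuit that remembers a position has two tasks. It must keep its activity near a low-dimensional family of states, and it must leave the activity free to move along that family. A translation-invariant network does both for a single environment [1]. The hippocampus represents many environments with the same cells. The standard model [2] gives neuron $i$ an independent place field (PF) center $r_i^\ell$ in each map $\ell=1,\dots,L$, and sums Hebbian terms:

$$W_{ij}=\frac1N\sum_{\ell=1}^L w(r_i^\ell-r_j^\ell).\tag{1}$$

Replica calculations indicate that this rule performs the first task up to a positive load $\alpha=L/N$ [3–5]. They also indicate that it fails the second. Crosstalk raises free-energy barriers of order $\sqrt N$ along each map, and these pin the activity bump [6].

Battista and Monasson [7] asked how much capacity the best couplings must give up to reach a spatial resolution $\epsilon$. They required $p\sim\epsilon^{-D}$ prescribed patterns per map to be exact fixed points, and predicted a capacity vanishing as $|\log\epsilon|^{-D}$. Agmon and Burak [8] later found numerically that adjusting the couplings can greatly reduce the interference between maps.

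This Letter shows that resolution is free once a fixed fraction $\eta$ of the neurons is allowed to be wrong. Any load at which the maps can be enclosed by energy barriers is a load at which they can also be made flat. The tolerance $\eta$ does not have to shrink with $\epsilon$. Proofs are in the Supplemental Material (SM).

We use the maps of [7]. Space is the torus $\mathbb T=(\mathbb R/\mathbb Z)^D$, and the centers $r_i^\ell$ are independent and uniform. Each PF is a translate of the ball $B$ of radius $r_c<1/2$ and volume $\phi_0$. Position $r$ in map $\ell$ has the pattern $\xi_i^\ell(r)=\mathbf 1\{|r_i^\ell-r|<r_c\}$. The distance from a state $\sigma\in\{0,1\}^N$ to the map is

$$\Delta_\ell(\sigma)=\min_r\frac1N\sum_i|\sigma_i-\xi^\ell_i(r)|.$$

Put $c_1=\int_B\cos(2\pi r_1)\,dr>0$, and fix $0<\eta\le c_1/2$. The *valley* of map $\ell$ is $V_\ell=\{\Delta_\ell\le\eta\}$.

Let $\mathcal P_N$ be the set of energies

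$$H(\sigma)=-\frac12\sum_{i\ne j}W_{ij}\sigma_i\sigma_j+\sum_ib_i\sigma_i,$$

where $W$ is symmetric with zero diagonal and operator norm at most 1, and $|b_i|\le1$. A *fixed point* is a state whose energy no single flip lowers. In the spirit of Newman's criterion for the Hopfield model [9], we say that $H$ *holds* map $\ell$ with barrier $\kappa>0$ and width $\tau\in(0,\eta/2)$ if

$$H(\sigma)\ge H(\sigma')+\kappa N\quad\text{whenever}\quad \Delta_\ell(\sigma')\le\tau,\quad|\Delta_\ell(\sigma)-\eta|\le\tau.\tag{2}$$

Zero-temperature dynamics started from a pattern then never leaves the valley. Condition (2) asks for no resolution at all: the whole valley could drain into one fixed point.

Let $\alpha_*=\alpha_*(\eta,\kappa)$ be the supremum of the loads $\alpha$ for which, for some $\tau>0$ and with probability tending to one, some $H\in\mathcal P_N$ holds all $\lfloor\alpha N\rfloor$ maps.

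Position in a given map is read from the population vector,

$$z_a(\sigma)=\frac1N\sum_i\zeta_{ia}\sigma_i,\qquad \hat r_a(\sigma)=\frac{\arg z_a(\sigma)}{2\pi},\qquad a=1,\dots,D.$$

The *standard readout* has $\zeta_{ia}=e^{2\pi\mathrm i r^\ell_{ia}}$. A *$\delta$-readout* has $|\zeta_{ia}|\le1$ and $N^{-1}\sum_i|\zeta_{ia}-e^{2\pi\mathrm ir_{ia}^\ell}|\le2\pi\delta$ for each $a$.

To probe the floor of the valley, apply a cosine input $I_r(\sigma)=\sum_a\mathrm{Re}\,(e^{-2\pi\mathrm ir_a}z_a(\sigma))$ of strength $\Lambda$, pointing at $r$. At temperature $T$, the free energy is

$$F_\ell(r)=-T\log\sum_{\sigma\in V_\ell}e^{-[H(\sigma)-\Lambda I_r(\sigma)]/T},\tag{3}$$

read as a minimum when $T=0$. Our main result levels all these functions at once.

**Theorem 1.** *Fix $D,r_c,\eta,\kappa,\tau$. There are $c,C>0$ with the following property. Let $\mathcal C$ be any non-random compact convex set of functions on $\{0,1\}^N$. Let $0\le T\le\kappa$, $0<\Lambda\le\kappa N/(10D)$ and $0<\delta\le c$, and let $K\ge1$ be an integer with*

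$$K^D\log(1/\delta)\le c\,\delta^2N.$$

*Outside an event of probability $CLe^{-c\delta^2N}$, the following is true. If some energy in $\mathcal C$ holds all $L$ maps with parameters $(\kappa,\tau)$, then there are $\delta$-readouts and an energy in $\mathcal C$, holding all the maps with parameters $(\kappa,\tau/2)$, such that*

$$\max F_\ell-\min F_\ell\le C\Lambda K^{-2}+2Te^{-N/10}\qquad\text{for every }\ell.\tag{4}$$

Take $\mathcal C=\mathcal P_N$, any load below $\alpha_*$, a fixed small $\delta$, and $K$ of order $N^{1/D}$. Even for an extensive input $\Lambda$, the right side of (4) is $O(N^{1-2/D})$. It tends to zero for head-direction maps and stays bounded for planar environments. The theorem also covers any prescribed connectivity graph, sign constraints, and higher-order interactions, since these define convex classes.

Now define $\alpha_c(\epsilon)$ like $\alpha_*$, with one more requirement. For every $\ell$ and $r$, the valley $V_\ell$ must contain a fixed point whose position, under the standard readout, is within $\epsilon$ of $r$. The resolution $\epsilon$ may depend on $N$.

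**Theorem 2.** *In every dimension $D$:*

*(a) If $\epsilon\,(N/\log N)^{1/(D+2)}\to\infty$, and in particular for every fixed $\epsilon>0$, then*

$$\alpha_c(\epsilon)=\alpha_*.\tag{5}$$

*The fixed points can be taken to be exactly degenerate ground states of their valley.*

*(b) $\alpha_*$ is finite. For every small enough $\eta$, it is positive when $\kappa$ is small enough.*

Dense fixed points do not by themselves imply that the bump can move. The dynamical mark of a continuous attractor is free diffusion, which takes of order $N$ sweeps to cross the map. This was derived heuristically for one map in [6], and proved for a single circle of states of mean-field rotators in [10]. We obtain it on extensively many random maps. In the Glauber dynamics below, each neuron is resampled at rate one from its conditional Gibbs law.

**Theorem 3.** *Let $D\in\{1,2\}$, and fix $r_c,\eta$ and $\delta>0$. There are $T,\alpha_0,c>0$ such that, for $L\le\alpha_0N$ and with probability tending to one, there exist $H\in\mathcal P_N$, $\delta$-readouts and sets $S_\ell\subset V_\ell$ with the following properties. For any $\ell$, run the Glauber dynamics at temperature $T$ from the Gibbs law conditioned on $S_\ell$.*

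*(a) With probability at least $1-e^{-cN}$, the state stays in $S_\ell$ up to time $e^{cN}$.*

*(b) The law of $t\mapsto\hat r(\sigma(Nt))$ on path space is within Prokhorov distance $o(1)$, uniformly in $\ell$, of a driftless Brownian motion on $\mathbb T$ with uniform starting point. Its covariance matrix, which may depend on $\ell$, $N$ and the maps, has eigenvalues in $[c,1/c]$.*

The levelling rests on a symmetry. Translating all the centers of one map leaves the storage problem unchanged, and it rotates the phase of each Fourier coefficient of that map's landscape. We build a family of maps, indexed by a product of spheres, on which this symmetry forces the first $K^D$ coefficients of every landscape to have a common zero. Concentration of measure places every member of the family close to any given set of non-negligible probability. We apply this to the set of samples that cannot be levelled, and reach a contradiction.

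The use of a random subspace comes from Milman's proof of Dvoretzky's theorem [11], and the conclusion is related to waist inequalities [12], especially those for odd maps [13]. Here we need one symmetry per map, and closeness in every map simultaneously.

Several questions remain. First, (5) does not address the exact-storage capacity of [7], where no neuron may be wrong and couplings may be asymmetric. It shows that fine spacing of the fixed points does not by itself force a loss of capacity. We do not compute $\alpha_*$, nor the basins of the individual fixed points.

Second, the method imposes up to $cN$ conditions per map, hence of order $N^2$ in all. Free diffusion needs flatness down to the thermal scale $N^{-1/2}$, which in our argument costs $N^{D/2}$ conditions per map. This is why Theorem 3 stops at $D=2$.

Third, the proofs give existence only. Whether a local plasticity rule can find such couplings is open.

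---

# Supplemental Material

The letters $c,C$ denote positive constants independent of $N$, $L$ and the maps. A sample is $\omega=(\omega^1,\dots,\omega^L)$, with $\omega^\ell=(r_i^\ell)_i\in\mathbb T^N$. The distance between two maps is the mean displacement $N^{-1}\sum_i|r_i-r_i'|$. Two samples are *$\delta$-close* if this is at most $\delta$ for every $\ell$.

A map is *regular* if the empirical law of its centers is within a small fixed Wasserstein distance of the uniform law. This property is translation invariant, and it fails with probability at most $Ce^{-cN}$. By decreasing the threshold, we make the empirical averages of all translates of any given Riemann-integrable function as close as we wish to its integral.

## I. Levelling the maps

### A. A selection lemma

The group $G=\mathbb T^L$ acts on samples: $\theta\in G$ adds $\theta_\ell$ to all the centers of map $\ell$.

**Lemma 1.** *Let $\mathcal G$ be a $G$-invariant set of samples, and $Y$ an equivariant map, not necessarily continuous, from $\mathcal G$ to a finite-dimensional representation $\mathcal V$ of $G$. For each $\ell$, let $f_{\ell q}:\mathcal V\to\mathbb C$, $1\le q<n$, be continuous functions with*

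$$f_{\ell q}(\theta y)=e^{2\pi\mathrm ik_{\ell q}\cdot\theta_\ell}f_{\ell q}(y),\qquad k_{\ell q}\in\mathbb Z^D\setminus\{0\}.$$

*Suppose $0<\delta\le1$ and $n\log(2/\delta)\le c\delta^2N$, where $c=c(D)$. Then every $\omega\in\mathcal G$, outside a set of probability $Le^{-c\delta^2N}$, has this property: all the $f_{\ell q}$ vanish at some convex combination of points $Y(\omega_j)$, with each $\omega_j\in\mathcal G$ $\delta$-close to $\omega$.*

*Proof.* Let $\mathcal A\subset\mathcal G$ be the set where the property fails. It is invariant. Suppose that its closure has probability greater than $Le^{-c\delta^2N}$.

*Step 1: a random family of maps.* Let $\mathcal X=(S^{2n-1})^D\subset(\mathbb C^n)^D$, with the maximum of the $D$ Euclidean distances as metric. The torus $\mathbb T$ acts on $\mathcal X$ by phases. Take independent standard complex Gaussian vectors $Z^\ell_{ia}\in\mathbb C^n$. For $x\in\mathcal X$, let $\omega^\ell(x)$ be the map with centers

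$$r^\ell_{ia}(x)=\frac1{2\pi}\arg\sum_{j=1}^n(Z^\ell_{ia})_j(x_a)_j.$$

For fixed $x$ this is a uniform random map, and rotating $x$ translates it. The expected distance between $\omega^\ell(x)$ and $\omega^\ell(x')$ is at most $C\,\mathrm{dist}(x,x')$. Indeed, the angle between complex numbers $Z,Z'$ is at most $\pi|Z-Z'|/|Z|$, and Hölder's inequality applies because $1/|Z|\in L^{3/2}$ for a complex Gaussian.

Let $\beta$ be a small constant times $\delta$. Choose a $\beta$-net $\mathcal N$ of $\mathcal X$, of size $Q\le(3/\beta)^{2nD}$. The lists $\mathcal S_\ell=(\omega^\ell(v))_{v\in\mathcal N}$ are independent.

*Step 2: every selection from the lists is close to $\mathcal A$.* Put $p_0=e^{-\delta^2N/(32D)}$. By the bounded-differences inequality, if a closed set $A\subset\mathbb T^N$ has probability greater than $p_0$, its $\delta/4$-neighborhood has probability at least $1-p_0$. Hence, for every closed $A$,

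$$\mathbb P(\text{all entries of }\mathcal S_\ell\text{ are within }\delta/4\text{ of }A)\ge\mathbb P(A)-Qp_0.\tag{S1}$$

We replace maps by lists, one at a time. Let $A_0$ be the closure of $\mathcal A$. Declare that $(\mathcal S_1,\dots,\mathcal S_\ell,\omega^{\ell+1},\dots,\omega^L)\in A_\ell$ if every entry of $\mathcal S_\ell$ is within $\delta/4$ of some $\omega^\ell$ for which

$$(\mathcal S_1,\dots,\mathcal S_{\ell-1},\omega^\ell,\omega^{\ell+1},\dots,\omega^L)\in A_{\ell-1}.$$

These sets are closed. Fubini's theorem and (S1) give $\mathbb P(A_L)\ge\mathbb P(A_0)-LQp_0$. On $A_L$, unwind the definition from $\ell=L$ down to $1$. We find, for every $v=(v_1,\dots,v_L)\in\mathcal N^L$, a sample $\omega_v\in\mathcal A$ that is $\delta/3$-close to $(\omega^\ell(v_\ell))_\ell$.

*Step 3: nearby parameters give nearby maps.* Except with probability $LQ^2p_0$, the following holds for all $\ell$, all $v,v'\in\mathcal N$ and all $t\in\mathbb T$ with $\mathrm{dist}(v,tv')\le4\beta$: the maps $\omega^\ell(v)$ and $\omega^\ell(v')+t$ are within $\delta/3$.

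To see this, fix one admissible $t$ for each pair. The distance has mean $O(\beta)$, and it exceeds its mean by $\delta/8$ with probability at most $p_0$. Any other admissible $t$ differs from the chosen one by $O(\beta)$.

Our assumption on $n$ gives $2Q^2p_0\le e^{-c\delta^2N}$. So we can fix lists for which the conclusions of Steps 2 and 3 both hold.

*Step 4: interpolation.* For $x\in\mathcal X^L$, put $\varphi(x,x')=(2\beta-\max_\ell\mathrm{dist}(x_\ell,x'_\ell))_+$ and

$$y(x)=\frac{\sum_{v\in\mathcal N^L}\int_G\varphi(x,\theta v)\,\theta Y(\omega_v)\,d\theta}{\sum_{v\in\mathcal N^L}\int_G\varphi(x,\theta v)\,d\theta}.$$

The denominator is positive, and $y$ is continuous and equivariant. The samples $\theta\omega_v$ with positive weight belong to $\mathcal A$, and by Steps 2 and 3 they are pairwise $\delta$-close. Since $\mathcal V$ has finite dimension, $y(x)$ is a finite convex combination of their images under $Y$.

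*Step 5: a common zero.* This is a Borsuk–Ulam argument on a product of spheres, as in [14]. The quotient $\mathcal X^L/G$ is $(\mathbb{CP}^{n-1})^{DL}$. Its cohomology ring is $\mathbb Z[\gamma_{\ell a}]/(\gamma_{\ell a}^n)$, where the $\gamma_{\ell a}$ are the hyperplane classes. The function $f_{\ell q}\circ y$ is a section of a line bundle with first Chern class $\sum_a(k_{\ell q})_a\gamma_{\ell a}$. The sum of these bundles has top Chern class

$$\prod_\ell\prod_{q<n}\sum_a(k_{\ell q})_a\gamma_{\ell a}.$$

This is a nonzero polynomial of degree less than $n$ in each variable, so it is nonzero in cohomology. Every continuous section of a bundle with nonzero top Chern class has a zero [15]. Thus all the $f_{\ell q}$ vanish at some $y(x)$. Any sample with positive weight at that $x$ lies in $\mathcal A$ and has the stated property, a contradiction. ∎

### B. From Fourier modes to barrier heights

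**Lemma 2.** *Let $F:\mathbb T\to\mathbb R$ be continuous, with $F(r+t)+F(r-t)-2F(r)\le A|t|^2$ for all $r,t$. If $\hat F(k)=0$ for $0<|k|_\infty\le K$, then $\max F-\min F\le CA/K^2$.*

*Proof.* We may assume $\int F=0$. A product of Jackson kernels is an even probability density $J$, of degree at most $K$ in each variable, with $\int|t|^2J\le C/K^2$. Then $F*J=0$. Put $a=A\int|t|^2J$.

Integrating the hypothesis against $J(t)$ gives $F\ge-a/2$. Applying the hypothesis at $r+t$ then gives

$$F(r)\le2F(r+t)-F(r+2t)+A|t|^2\le2F(r+t)+a/2+A|t|^2.$$

A second integration gives $F\le3a/2$. ∎

### C. Proof of Theorem 1

Let $\mathcal G$ be the set of samples whose maps are all regular and are all held, with parameters $(\kappa,\tau)$, by some $H_\omega\in\mathcal C$. The distances $\Delta_\ell$ do not change under $G$, so we can choose $H_\omega$ constant on orbits. Put $M=\kappa N+2\max_{H\in\mathcal C}\|H\|_\infty$. Let $Y(\omega)$ consist of $H_\omega$, the walls $U_\ell=M\mathbf 1\{\Delta_\ell>\eta\}$, and the standard readouts. The group acts by phases on the readouts and trivially on the rest.

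For arbitrary data $(H,U,\zeta)$, define $\tilde F_\ell$ by (3), with $H+U_\ell$ in place of $H$ and the sum over all states. Its Fourier coefficients with $0<|k|_\infty\le K$ satisfy the hypotheses of Lemma 1, with $n=(2K+1)^D$. For $\omega\in\mathcal G$ outside the exceptional set, we obtain a convex combination

$$(H,U,\zeta)=\sum_jt_jY(\omega_j)$$

for which they all vanish. Clearly $H\in\mathcal C$, and $\zeta$ consists of $\delta$-readouts.

Compare map $\ell$ in $\omega$ and in $\omega_j$. At most $\sqrt\delta N$ centers move by more than $\sqrt\delta$. Any other center can change its bit in the pattern at $r$ only if it lies within $\sqrt\delta$ of the sphere $r+\partial B$. By regularity, for small $\delta$ the two patterns differ in at most $\tau N/2$ bits. So the two versions of $\Delta_\ell$ differ by at most $\tau/2$. Each $H_{\omega_j}$ therefore holds the maps of $\omega$ with parameters $(\kappa,\tau/2)$. Since (2) is a convex condition, so does $H$.

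Likewise, the averaged wall $U_\ell\ge0$ vanishes where $\Delta_\ell<\eta-\tau/2$, and equals $M$ where $\Delta_\ell>\eta+\tau/2$. The sums defining $F_\ell$ and $\tilde F_\ell$ thus have the same terms on $\{\Delta_\ell<\eta-\tau/2\}$, a set that contains the patterns. Any other term has energy, including the input, at least $\kappa N-2D\Lambda\ge0.8\,\kappa N$ above that of a pattern. Since $T\le\kappa$ and $2^Ne^{-0.8N}\le e^{-N/10}$,

$$|F_\ell-\tilde F_\ell|\le Te^{-N/10}.$$

Finally, $|z_a|\le1$ gives $I_{r+t}+I_{r-t}-2I_r\ge-4\pi^2|t|^2$. By the Cauchy–Schwarz inequality, $\tilde F_\ell$ satisfies the hypothesis of Lemma 2 with $A=4\pi^2\Lambda$. The case $T=0$ of this inequality follows by taking a limit. This proves (4). ∎

### D. Capacity at resolution $\epsilon$: proof of Theorem 2(a)

On a regular map, the standard population vector of a pattern has components of modulus close to $c_1$. Since $\eta\le c_1/2$, any $\delta$-readout with small $\delta$ satisfies

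$$|z_a(\sigma)|\ge c_1/4\qquad(\sigma\in V_\ell).\tag{S2}$$

Fix $\alpha<\alpha_*$. Apply Theorem 1 at $T=0$, with $K=\lfloor c'(N/\log N)^{1/(D+2)}\rfloor$, $\delta=1/K$ and $c'$ small. The exceptional probability tends to zero. Let $\sigma$ attain the minimum in $F_\ell(r)$, and put $r'=\hat r(\sigma)$. Then

$$F_\ell(r')\le F_\ell(r)-\Lambda\sum_a|z_a(\sigma)|\,\big(1-\cos2\pi(r_a-r_a')\big).$$

By (4) and (S2), $|r-r'|\le C/K$. Also $H(\sigma)\le\min_{V_\ell}H+2D\Lambda$.

Now take $\Lambda=1/j$ with $j\to\infty$, at fixed $N$. By Fatou's lemma, outside an event with the same probability bound, the conclusion holds for infinitely many $j$. Pass to a subsequence along which the energies and readouts converge. The limit energy holds all the maps.

For each $\ell$ and $r$, some minimizer $\sigma$ recurs infinitely often. It minimizes the limit energy on $V_\ell$, and its position under the limit readout is within $C/K$ of $r$. By (2) it has $\Delta_\ell<\eta-\tau/2$, so all its neighbors lie in $V_\ell$ and it is a fixed point. By (S2), passing to the standard readout moves its position by at most $C\delta$. Hence $\alpha_c(\epsilon)\ge\alpha$. The inequality $\alpha_c(\epsilon)\le\alpha_*$ holds by definition. ∎

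## II. Bounds on the capacity: proof of Theorem 2(b)

### A. Upper bound

Fix $H\in\mathcal P_N$ and draw one map. The pattern $\xi=\xi^\ell(0)$ has independent Bernoulli$(\phi_0)$ entries. Change its entries, one at a time, into those of an independent copy $\xi'$. All the states on this path have the same law. By the Hanson–Wright and Hoeffding inequalities [16], their energies are all within $\kappa N/8$ of their common mean, except with probability $Ce^{-cN}$.

A map has only polynomially many distinct patterns. With the same probability, therefore, $\Delta_\ell(\xi')$ is close to

$$2\phi_0(1-\phi_0)=\int|\mathbf 1_B-\phi_0|\ge c_1\ge2\eta.$$

The path then visits a state with $|\Delta_\ell-\eta|\le1/N$. So $H$ holds the map with barrier $\kappa/2$ with probability at most $Ce^{-cN}$, where the constants do not depend on $\tau\ge1/N$.

The set $\mathcal P_N$ has a net of size $e^{CN^2}$ at precision $\kappa N/4$ in the supremum norm. The maps are independent. The probability that some $H\in\mathcal P_N$ holds them all with barrier $\kappa$ is thus at most $e^{CN^2}(Ce^{-cN})^L$. Hence $\alpha_*<\infty$.

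### B. Case of a single map

We need a kernel for which the ball $B$ is a stable bump, in the sense of Amari [1]. Let $w_1$ be the convolution square of a smooth, radial, nonincreasing probability density supported in the ball of radius $1/2$. For small $\varsigma>0$, put

$$w_\varsigma(r)=\varsigma^{-D}w_1(r/\varsigma),\qquad w=w_\varsigma-1.$$

Then $\hat w_0=0$ and $0\le\hat w_k\le1$. Choose one $k$ from each pair $\pm k\ne0$, including the $D$ coordinate vectors, which we call the first harmonics. Define $\psi(r)=(\sqrt{2\hat w_k}\,e^{2\pi\mathrm ik\cdot r})_k$. In the real Hilbert space $\mathcal H$ of square-summable complex sequences,

$$\psi(r)\cdot\psi(r')=w(r-r'),\qquad\psi(r+t)=R_t\psi(r),$$

with $R_t$ orthogonal.

Put $y_0=\int_B\psi$ and $x_0=\psi\cdot y_0=w*\mathbf 1_B$. The function $x_0$ is radial. Let $b$ be its value on $\partial B$. Let $E_0\subset\mathcal H$ be the subspace in which the first harmonics are real. Those of $y_0$ are positive. Define

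$$\lambda_T(h)=T\log(1+e^{(h-b)/T}),\qquad\lambda_0(h)=(h-b)_+,$$

$$\Gamma_T(y,h)=\int\lambda_T(\psi(r)\cdot y+h)\,dr,\qquad f_T(y)=\tfrac12|y|^2-\Gamma_T(y,0).$$

**Lemma 3.** *For small enough $\varsigma$:*

*(i) $\{x_0>b\}=B$, $\{x_0=b\}=\partial B$, and $\nabla x_0\ne0$ on $\partial B$.*

*(ii) Near $(y_0,0)$, $\Gamma_0$ is $C^2$, and $\Gamma_T\to\Gamma_0$ in $C^2$ as $T\to0$.*

*(iii) $\nabla f_0(y_0)=0$, $\nabla^2f_0(y_0)\ge c$ on $E_0$, and $\partial_h^2\Gamma_0(y_0,0)<1/2$.*

*Proof.* The function $x_0$ is radially nonincreasing. Let $n,n'$ be the outer normals at $r,r'\in\partial B$. By the divergence theorem, the slope of $x_0$ on $\partial B$ has magnitude

$$\nu=\int_{\partial B}w_\varsigma(r-r')\,n\cdot n'\,dS(r')\ge c/\varsigma.$$

This gives (i).

Near $(y_0,0)$, the levels of $x=\psi\cdot y+h$ close to $b$ are regular. By the coarea formula, the Hessian of $\Gamma_T$ is, up to an error vanishing with $T$, the average of

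$$\int_{\{x=t\}}(\psi,1)(\psi,1)^\top\frac{dS}{|\nabla x|}$$

over levels $t$ near $b$, with weight $\lambda_T''(t)$. This integral is Lipschitz in $(y,h,t)$, and $\lambda_T''$ is an approximate identity at $b$. So the Hessians converge uniformly, which gives (ii). We obtain $\nabla f_0(y_0)=y_0-\int_B\psi=0$, and

$$\partial_h^2\Gamma_0(y_0,0)=\frac{|\partial B|}\nu=O(\varsigma),\qquad\nabla^2f_0(y_0)=\mathrm{Id}-\frac1\nu\int_{\partial B}\psi\psi^\top dS.$$

The subtracted operator is compact. Its nonzero eigenvalues are those of the kernel $(w_\varsigma(r-r')-1)/\nu$ on $L^2(\partial B)$, which is diagonal in spherical harmonics. Degree one has eigenvalue 1, by the formula for $\nu$. Degree zero has eigenvalue

$$1+\frac1\nu\Big[\int_{\partial B}w_\varsigma(r-r')(1-n\cdot n')\,dS(r')-|\partial B|\Big]<1,$$

because the integral is $O(\varsigma)$.

For $D\ge2$ and degree $j\ge2$, write $w_\varsigma$ on the sphere as a positive mixture of indicators of caps $\{n\cdot n'\ge t\}$. By the Funk–Hecke formula, the eigenvalue of a cap in degree $j$, divided by its eigenvalue in degree one, is the Gegenbauer ratio $C_{j-1}^{(D/2)}(t)/C_{j-1}^{(D/2)}(1)$. This is less than 1 for $|t|<1$.

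Thus the Hessian is nonnegative, with a kernel of dimension $D$ and a spectral gap. The kernel is the tangent space of the orbit $\{R_ry_0\}$, which meets $E_0$ only at 0. This proves (iii). ∎

We now fix $\varsigma$. Every $y$ near the orbit can be written $R_r(y_0+u)$ with $u\in E_0$ small. Since $f_0$ is invariant, near the orbit we have

$$f_0(y)\ge f_0(y_0)+c\min_r|y-R_ry_0|^2.\tag{S3}$$

### C. The random feature matrix

Truncate $\psi$ to finitely many harmonics, spanning a subspace $\mathcal H_d$ of real dimension $d$. Let $\Xi$ be the $N\times dL$ matrix with rows $(\psi(r_i^\ell))_\ell$. When a map $\ell$ is singled out, write $\Xi^\ell$ for its block and $\Xi'$ for the rest. The rows are independent and centered, with covariance at most $\mathrm{Id}$. By Hoeffding's lemma they are subgaussian, uniformly in $d$ and $L$.

Bernstein's inequality and a net of the unit sphere [16] give the following. For any $A,\varepsilon>0$ there is $c>0$ such that, if $dL\le cN$, then for fixed $a\in[0,A]^N$ and $v\in[-A,A]^N$,

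$$\|\mathrm{diag}(a)^{1/2}\,\Xi\|^2\le\sum_ia_i+\varepsilon N,\qquad|\Xi^\top v|\le\varepsilon N,\tag{S4}$$

except with probability $Ce^{-cN}$. The same holds for $\Xi'$ when $a$ and $v$ depend on map $\ell$. In particular, we may assume $\|\Xi\|^2\le2N$.

### D. Lower bound

Consider the Hebbian energy

$$H(\sigma)=-\frac{|\Xi^\top\sigma|^2}{2N}+b\sum_i\sigma_i.\tag{S5}$$

Its diagonal terms can be absorbed in the thresholds, so $H/C\in\mathcal P_N$. Put $m=\Xi^\top\sigma/N$, $h=\Xi m$ and $\Phi_0(m)=|m|^2/2-N^{-1}\sum_i\lambda_0((\Xi m)_i)$. Then

$$\frac{H(\sigma)}N=\Phi_0(m)+\frac1N\sum_i\big[(h_i-b)_+-\sigma_i(h_i-b)\big],\tag{S6}$$

and each bracket is nonnegative.

Fix $\ell$. Write a deterministic $m$ as $(y,u)$, where $y$ is its block $\ell$, and let $\mathcal M_0=\{(R_ry_0,0)\}$. The variable $Z=(\Xi'u)_i$ is centered and independent of map $\ell$, with $\mathbb EZ^2\le|u|^2$ and $\mathbb E|Z|^3\le C|u|^3$. The function $\Gamma_0$ is 1-Lipschitz in its second argument. With Lemma 3, this gives, for $y$ near the orbit and all real $Z$,

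$$\Gamma_0(y,Z)\le\Gamma_0(y,0)+Z\,\partial_h\Gamma_0(y,0)+Z^2/4+C|Z|^3.$$

Hence $\mathbb E\Phi_0(y,u)\ge f_0(y)+|u|^2/4-C|u|^3$.

Given $\varepsilon>0$, take $d$ large and then $\alpha$ small. The remaining statements hold for all $\ell$ with probability tending to one, and their constants do not depend on $d$.

For fixed bounded $m$, $\Phi_0(m)$ is an average of independent subgaussian variables. It is also $C$-Lipschitz in $m$ on bounded sets. A net of size $(C/\varepsilon)^{dL}$ and (S3) therefore give

$$\Phi_0(m)\ge f_0(y_0)+c\,\mathrm{dist}(m,\mathcal M_0)^2-\varepsilon\tag{S7}$$

throughout a fixed neighborhood of $\mathcal M_0$.

By regularity and (S4), applied to the polynomially many patterns, $m(\xi^\ell(r))$ is within $C\varepsilon$ of $(R_ry_0,0)$. Changing a fraction $t$ of the bits moves $m$ by at most $\sqrt{2t}$. So, for small $\eta$ and $\varepsilon$, (S7) applies to every state with $\Delta_\ell\le2\eta$. Since $f_0(y_0)=-|y_0|^2/2+b\phi_0$, we also get

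$$H(\sigma')/N\le f_0(y_0)+C(\varepsilon+\sqrt\tau)\qquad\text{if }\Delta_\ell(\sigma')\le\tau.\tag{S8}$$

Suppose now that $\Delta_\ell(\sigma)\le2\eta$ and $H(\sigma)/N\le f_0(y_0)+2\kappa_0$, with $\varepsilon\le\kappa_0$. By (S6) and (S7), the average of the brackets is at most $3\kappa_0$, and $\mathrm{dist}(m,\mathcal M_0)\le C\sqrt{\kappa_0}$. For some $r$, the vector $h$ is thus within $C\sqrt{\kappa_0}$, in root mean square, of $(x_0(r_i^\ell-r))_i$. Each bracket is 1-Lipschitz in $h_i$, so

$$\frac1N\sum_i|x_0(r^\ell_i-r)-b|\;|\sigma_i-\xi_i^\ell(r)|\le C\sqrt{\kappa_0}.$$

By Lemma 3(i) and regularity, the first factor is below $\kappa_0^{1/4}$ for at most $C\kappa_0^{1/4}N$ neurons. Therefore $\Delta_\ell(\sigma)\le C\kappa_0^{1/4}$.

Choose $\kappa_0$ so that this is less than $\eta/2$. Then choose $\varepsilon$ and $\tau$ so that the error in (S8) is less than $\kappa_0$. The energy (S5) holds every map with barrier $\kappa_0$. Hence $\alpha_*>0$ for $\kappa\le\kappa_0/C$. ∎

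## III. Dynamics of the bump: proof of Theorem 3

We use local convexity of the Hubbard–Stratonovich potential, as Bovier and Gayrard did for the Hopfield model [17]. The variance estimates follow the decompositions of [18,19]. Lemma 1 serves both to remove the barriers and to force the diffusivity to be the same at all positions. We may decrease $\delta$ freely.

### A. Choice of the couplings

Minimize $f_T$ over the points of $E_0\cap\mathcal H_d$ in a small closed ball around $y_0$. By Lemma 3, the minimizer $y_*$ tends to $y_0$ as $T\to0$ and $d\to\infty$. It is then an interior point, and by invariance it is critical for $f_T$ on all of $\mathcal H_d$. Fix $T>0$ and $d$, and write $\lambda=\lambda_T$, so that

$$\nabla^2f_T(y_*)\ge c\text{ on }E_0,\qquad\int\lambda''(\psi\cdot y_*)\le\frac12,\qquad\int|\lambda'(\psi\cdot y_*)-\mathbf 1_B|\le\frac\eta4.\tag{S9}$$

The remaining small parameters are chosen in this order: $\varepsilon$, $s$, $\rho$, $\gamma$, and finally $\delta$, $\alpha_0$ and the regularity threshold.

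For a given $\ell$, put $m_r=(R_ry_*,0)\in\mathbb R^{dL}$, $h_r=\Xi m_r$ and $\Theta(h)=\mathrm{diag}\,\lambda''(h_i)$. Let $\mathcal G$ be the set of samples with regular maps that satisfy

$$\|\Xi\|^2\le2N,\qquad\|\Xi_A\|^2\le\varepsilon N\ \text{ for every set }A\text{ of at most }sN\text{ rows},\tag{S10}$$

and, for all $\ell$ and $r$,

$$\|\Theta(h_r)^{1/2}\Xi'\|^2\le(\tfrac12+\varepsilon)N,\quad\|\Xi'^\top\Theta(h_r)\Xi^\ell\|\le\gamma N,\quad|\Xi'^\top\lambda'(h_r)|\le\gamma N.\tag{S11}$$

This set is invariant. Its probability tends to one, by (S4) and union bounds over $\ell$, over a finite grid of positions, and over the sets $A$, whose number is at most $(e/s)^{sN}$.

To any $N\times dL$ matrix $X$ we attach the following objects. The energy is (S5) with $X$ in place of $\Xi$. The readout weights of map $\ell$ are the first harmonics of block $\ell$ of $X$, divided by $\sqrt{2\hat w_k}$. The Gibbs law is the $\sigma$-marginal of the joint law

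$$\propto\exp\Big\{\frac1T\Big[-\frac N2|m|^2+\sigma\cdot Xm-b\sum_i\sigma_i\Big]\Big\}.$$

Given $\sigma$, the vector $m$ is Gaussian, with mean $\bar m(\sigma)=X^\top\sigma/N$ and covariance $(T/N)\,\mathrm{Id}$. Given $m$, the neurons are independent, with means $\lambda'((Xm)_i)$. The density of $m$ is proportional to $e^{-N\Phi/T}$, where

$$\Phi(m)=\frac12|m|^2-\frac1N\sum_i\lambda((Xm)_i).$$

Let $E\subset\mathbb R^{dL}$ be the subspace in which the first harmonics of block $\ell$ are real. Let $m(r,u)$ be obtained from $m_0+u$ by applying $R_r$ to block $\ell$. Define the tube

$$\mathcal T=\{m(r,u):r\in\mathbb T,\ u\in E,\ |u|\le\rho\},$$

and let $\pi$ be the joint law conditioned on $m\in\mathcal T$. The coordinates $(r,u)$ are polar coordinates in the first harmonics. Their Jacobian $J(u)$ is a product of $D$ positive affine functions of $u$, so it is log-concave. Under $\pi$, the density of $r$ is proportional to $e^{-\Psi_\ell(r)}$, with

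$$\Psi_\ell(r)=-\log\int_{|u|\le\rho}e^{-N\Phi(m(r,u))/T}J(u)\,du.$$

Finally, set

$$\chi_k(\sigma)=e^{2\pi\mathrm ik\cdot\hat r(\sigma)}\prod_a\min(1,4|z_a(\sigma)|/c_1).$$

For every $\ell$, we impose

$$\hat\Psi_\ell(k)=0\qquad(0<|k|_\infty\le c_2\sqrt N),\tag{S12}$$

$$\mathbb E\big[\overline{\chi_{k'}(\sigma(0))}\,\chi_k(\sigma(Nt))\big]=0\qquad(k\ne k',\ \ |k|,|k'|\le\log N).\tag{S13}$$

In (S13) the Glauber dynamics starts from $\pi$, and $t$ runs over the first $\lfloor\log N\rfloor$ terms of a fixed enumeration of the nonnegative rationals.

The left sides are continuous in $X$. The group $G$ rotates the blocks of $X$. It preserves the energy and the $\sigma$-marginal of $\pi$, and it shifts both $r$ and $\hat r$ by $\theta_\ell$. So the left sides transform by the nonzero characters $-k$ and $k-k'$. Because $D\le2$, their number is within the range of Lemma 1 when $c_2=c_2(\delta)$ is small.

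Apply Lemma 1 with $Y(\omega)=\Xi(\omega)$. With probability tending to one, we obtain

$$X=\sum_jt_j\,\Xi(\omega_j)$$

satisfying (S12) and (S13), where each $\omega_j\in\mathcal G$ is $\delta$-close to the given sample $\omega\in\mathcal G$. Dividing $H$ and $T$ by the same constant puts $H$ in $\mathcal P_N$ without changing the dynamics. We keep the present units. From now on the argument is deterministic, and uniform in $X$ and $\ell$.

### B. Convexity across the map

The bounds (S10) are convex, so $X$ satisfies them. Any matrix $X$ that satisfies them also satisfies

$$\|X^\top(\Theta(h)-\Theta(h'))X\|\le C\varepsilon N\qquad\text{if }|h-h'|^2\le\varepsilon^2sN.\tag{S14}$$

Indeed, at most $sN$ coordinates differ by more than $\varepsilon$. Use the second bound in (S10) for these, and the Lipschitz bound on $\lambda''$ for the others.

The blocks $X^\ell$, $\Xi^\ell(\omega)$ and $\Xi^\ell(\omega_j)$ are within $C\sqrt{\delta N}$ of one another in Frobenius norm. For $m=m(r,u)\in\mathcal T$, it follows that $|Xm-h_r|\le C(\rho+\sqrt\delta)\sqrt N$, where $h_r$ is computed from $\omega$. By (S14), the Hessian $\nabla^2\Phi(m)$ is within $C\varepsilon$ of $\mathrm{Id}-X^\top\Theta(h_r)X/N$. We estimate the three blocks of this matrix.

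- By regularity, the block of map $\ell$ is within $C\varepsilon$ of the restriction of $\nabla^2f_T(R_ry_*)$ to $\mathcal H_d$.
- The mixed block has norm at most $\gamma+C\sqrt\delta$. To see this, apply (S11) to each $\omega_j$ and average.
- The remaining block is at least $1/2-C\varepsilon$. Indeed, (S11) and (S14), applied to $\omega_j$, give $\|\Theta(h_r)^{1/2}\Xi'(\omega_j)\|^2\le(1/2+C\varepsilon)N$. The triangle inequality passes this bound to the average.

In the same way, the last bound in (S11) and the criticality of $y_*$ control the gradient. With (S9), we conclude that

$$\nabla_u^2\,\Phi(m(r,u))\ge c\quad(|u|\le\rho),\qquad|\nabla\Phi(m_r)|\le C\gamma.\tag{S15}$$

The first two derivatives of $\Phi(m(r,u))$ in $(r,u)$ are bounded. By the Cauchy–Schwarz inequality, $\Psi_\ell$ therefore satisfies the hypothesis of Lemma 2 with $A=CN$. By (S12), its oscillation is bounded. Thus

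$$c\le\text{density of }r\text{ under }\pi\le C.\tag{S16}$$

### C. Confinement

We use three standard facts about a density $e^{-U}$ on a convex subset of $\mathbb R^p$ with $\nabla^2U\ge A$. It satisfies $\mathrm{Var}\,g\le\mathbb E|\nabla g|^2/A$. A 1-Lipschitz function exceeds its mean by $t$ with probability at most $e^{-At^2/2}$ [20]. Integration by parts shows that the mean square distance to the mode is at most $p/A$.

By (S15), these apply to the law of $u$ given $r$, with $A=cN$ and $p\le d\alpha_0N$. The mode has norm at most $C\gamma$. Hence $|u|\le C\gamma$, except with probability $e^{-cN}$.

Condition on such an $m$. The vector $\bar m(\sigma)$ has mean $m-\nabla\Phi(m)$, which is within $C\gamma$ of $m_r$. Its total variance is at most $\|X\|_F^2/N^2\le C\alpha_0$. By the Hanson–Wright inequality, it is within $C\gamma$ of $m_r$, except with probability $Ce^{-cN}$. By (S9), regularity and Hoeffding's inequality, $\sigma$ differs from $\xi^\ell(r)$ in at most $\eta N/2$ bits, with the same probability.

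Choose $\rho'=c\rho$ so that $\mathcal T$ contains the $2\rho'$-neighborhood of $\mathcal M=\{m_r\}$. Define

$$S_\ell=\{\sigma:\mathrm{dist}(\bar m(\sigma),\mathcal M)\le\rho',\ \Delta_\ell(\sigma)\le\eta\},$$

and define $S^-$ in the same way with $\rho'/2$ and $\eta/2$. We have shown that $\pi(S^-)\ge1-Ce^{-cN}$.

Let $\mu$ be the Gibbs law conditioned on $S_\ell$. The $\sigma$-marginal of $\pi$ is the Gibbs law reweighted by $\mathbb P(m\in\mathcal T\mid\sigma)$. On $S_\ell$ this factor is at least $1-e^{-cN}$, because $Td\alpha_0\ll\rho'^2$. So this marginal and $\mu$ are within $Ce^{-cN}$ in total variation.

The Glauber dynamics of $\mu$ is stationary under $\mu$. It can be coupled to agree with the unrestricted dynamics as long as it stays in $S^-$. The probability that it leaves $S^-$ by time $t$ is at most $C(1+Nt)e^{-cN}$. This proves part (a). It also allows us to use the dynamics of $\mu$ in part (b).

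Given $\sigma\in S_\ell$, the law of $m$ under $\pi$ is a Gaussian conditioned on an event of probability $1-O(e^{-cN})$. Its first harmonics are therefore within $O(N^{-1/2})$, in probability, of those of $\bar m(\sigma)$. By (S2),

$$\hat r(\sigma)-r\to0\quad\text{in probability under }\pi.\tag{S17}$$

### D. Separation of time scales

Let $\mathcal E(g)=\sum_i\mathbb E_\mu\mathrm{Var}_\mu(g\mid\sigma_{-i})$ be the Dirichlet form, where $\sigma_{-i}$ denotes the other neurons. Take a real function $g$ on $S_\ell$ with $|g|\le1$, and extend it by zero. Under $\pi$, define

$$\tilde g(m)=\mathbb E[g\mid m],\qquad v(m)=\mathrm{Var}(g\mid m),\qquad\bar g(r)=\mathbb E[g\mid r].$$

Put $g_i=\mathbb E_\mu[g\mid\sigma_{-i}]$, with the value zero where it is undefined. The Efron–Stein inequality and the total variation bound give

$$\mathbb E_\pi v\le\sum_i\mathbb E_\pi\mathrm{Var}(g\mid m,\sigma_{-i})\le\sum_i\mathbb E_\pi(g-g_i)^2\le\mathcal E(g)+Ce^{-cN}.$$

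We have $\nabla\tilde g=T^{-1}X^\top(\mathrm{Cov}(g,\sigma_i\mid m))_i$. The neurons are independent given $m$, so Bessel's inequality gives $|\nabla\tilde g|^2\le CNv$. The variance inequality for $u$ then gives $\mathrm{Var}(\tilde g\mid r)\le C\,\mathbb E[v\mid r]$.

The domain of $u$ does not depend on $r$, so

$$\partial_r\bar g=\mathbb E[\nabla\tilde g\cdot\partial_rm\mid r]-\frac NT\,\mathrm{Cov}\big(\tilde g,\ \partial_r\Phi(m(r,u))\ \big|\ r\big).$$

The function $\partial_r\Phi(m(r,u))$ is $C$-Lipschitz in $u$, so its conditional variance is at most $C/N$. Hence $|\nabla\bar g|^2\le CN\,\mathbb E[v\mid r]$. With (S16), we obtain

$$\mathbb E_\pi|g-\bar g(r)|^2\le C\mathcal E(g)+Ce^{-cN},\qquad\int_{\mathbb T}|\nabla\bar g|^2\le CN\mathcal E(g)+Ce^{-cN}.\tag{S18}$$

The Poincaré inequality on $\mathbb T$ now gives

$$\mathrm{Var}_\mu\,g\le CN\mathcal E(g)+Ce^{-cN}.\tag{S19}$$

These bounds extend to complex $g$ by taking real and imaginary parts.

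### E. The Brownian limit

Consider any sequence of instances $(X,\ell)$ with $N\to\infty$. It suffices to extract a subsequence along which the position converges to a Brownian motion with the stated bounds. This also gives the uniformity in part (b).

Let $P_t$ be the semigroup of the dynamics of $\mu$, accelerated by a factor $N$. Its Dirichlet form is $N\mathcal E$. By (S2), $\chi_k=e^{2\pi\mathrm ik\cdot\hat r}$ on $S_\ell$, and one flip changes it by at most $C|k|/N$. Thus

$$N\mathcal E(P_t\chi_k)\le N\mathcal E(\chi_k)\le C|k|^2.\tag{S20}$$

*Tightness.* Fix a time horizon $t_1$. Let $M$ and $\hat M$ be the Dynkin martingales of $\chi_k$ for the accelerated process and for its time reversal. Reversibility gives the Lyons–Zheng identity [21],

$$2\big[\chi_k(\sigma(Nt))-\chi_k(\sigma(0))\big]=M_t-(\hat M_{t_1}-\hat M_{t_1-t}),$$

up to the convention at jump times. Both martingales have jumps $O(1/N)$, and their predictable brackets grow at a bounded rate. So the position process is tight, and its limit points are continuous. Pass to a convergent subsequence.

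*Independent increments.* Fix $k$ and a rational $t\ge0$. By (S13) and Sec. III.C,

$$\langle\chi_{k'},P_t\chi_k\rangle_\mu\to0\qquad(k'\ne k).\tag{S21}$$

The case $t=0$ shows that the $\chi_k$ are asymptotically orthonormal, and that the initial position is asymptotically uniform.

Apply (S18) and (S20) to $g=P_t\chi_k$, and truncate the Fourier series of $\bar g$ at a fixed degree $q$. By (S16) and (S17), $g$ is within $C|k|/q+o(1)$, in $L^2(\mu)$, of the span of $\{\chi_{k'}:|k'|\le q\}$. Use (S21), let $N\to\infty$, and then let $q\to\infty$. We obtain

$$\|P_t\chi_k-a_k(t)\chi_k\|_{L^2(\mu)}\to0,\qquad a_k(t)=\langle\chi_k,P_t\chi_k\rangle_\mu\in[0,1].$$

Now consider the joint Fourier transform of the initial position and of the increments between successive rational times. Condition on the past, starting from the last interval. By the Markov property and the last display, each increment contributes a factor $a_k(t)+o(1)$, where $t$ is the length of its interval. The limit process therefore has stationary independent increments, independent of its starting point.

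Its paths are continuous, so its lift to $\mathbb R^D$ is a Brownian motion, possibly with drift. The $a_k(t)$ are real, so the drift is zero. Thus $a_k(t)\to\exp(-2\pi^2t\,k\cdot\Sigma k)$ for some covariance matrix $\Sigma$.

*Bounds on $\Sigma$.* We have $1-a_k(t)\le tN\mathcal E(\chi_k)\le Ct|k|^2$, so $\Sigma\le C\,\mathrm{Id}$. By (S19) and Gronwall's lemma, $\mathrm{Var}_\mu(P_t\chi_k)\le e^{-ct}+o(1)$. Hence $k\cdot\Sigma k\ge c$ for every nonzero integer vector $k$. Minkowski's convex body theorem gives $\det\Sigma\ge c$. Together with the upper bound, this gives $\Sigma\ge c\,\mathrm{Id}$. ∎
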